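\documentclass[12pt, a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{\textbf{On the Asymptotic Minimax Power of FWER Controlling Procedures for Correlated Normal Statistics}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The classical stepwise procedures lose their power when many positively correlated normal means are tested. We ask how much power an arbitrary procedure with strong control of the familywise error rate (FWER) can guarantee for an effect of size $t$, when the correlation matrix is known and the other means are unrestricted. For one-sided hypotheses $\mu_i\le 0$, we show that every procedure is matched in guaranteed power by a single-step procedure whose cut-offs are drawn before the data are seen. The error is $O(\log t/t)$, uniformly in the number of hypotheses and in the correlation matrix. We then optimize the cut-offs exactly. Let $G$ be the distribution function of the largest centered statistic and let $G(c_\alpha)=1-\alpha$. For a fixed level $\alpha\le 1/6$ and large $t\ge c_\alpha+1/4$, the minimax power is
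\[
1-(1-\alpha)\min_{c\ge c_\alpha}\frac{\Phi(c-t)}{G(c)}+O\Big(\frac{\log t}{t}\Big).
\]
In this range no procedure can asymptotically bring the worst-case type II error below $1-\alpha$ times that of the max-T procedure. At level $0.05$, no asymptotic improvement on max-T is possible in this range if all correlations are at least $0.013$. The formula also holds for two-sided point hypotheses, with the largest absolute statistic and an error $O(\log^2t/t)$, if the smallest eigenvalue is bounded away from zero.
\end{abstract}

\section{Introduction}

Test statistics from neighboring genetic markers, from nearby voxels of an image, or from treatments sharing a control can be strongly correlated. Correlation affects a multiple testing procedure (MTP) in two ways. It lowers the effective number of tests, which permits a smaller cut-off. It also makes each statistic informative about the noise in the others, which a more elaborate procedure might exploit. This paper measures how much the second effect is worth when nothing is known about the means.

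Procedures that ignore the correlation can be very conservative. Das and Bhandari \cite{DasBhandari} bounded the limiting FWER of the Bonferroni method under equicorrelated normality, and Dey and Bhandari \cite{DeyBhandari} showed that the limit is zero. Dey \cite{Dey} obtained limiting zero results for both the FWER and the power of the procedures of Holm, Hochberg and Hommel, under positive equicorrelation and bounded means. That article closes by asking about general normal dependence and about wider classes of MTPs, such as the consonant procedures. Later work treats non-normal models \cite{Dey2024} and gives a single-step procedure with asymptotically exact level under equicorrelation \cite{DattaDey}. These results concern particular rules. Behind them lies the question of how much power is compatible with FWER control at all.

The optimality theory we know of restricts the procedures, the dependence or the configurations of the means. Spj{\o}tvoll \cite{Spjotvoll} derived optimal single-step rules under control of the expected number of false rejections, a stricter requirement than FWER control. The closest result to ours is due to Lehmann, Romano and Shaffer \cite{LRS}. They proved maximin properties of stepwise procedures within the class of monotone rules, mainly for exchangeable statistics, and pointed out that these properties fail without monotonicity. The restriction excludes procedures designed to exploit dependence, such as the residual-based method of Cohen, Sackrowitz and Xu \cite{CSX}. Meinshausen, Maathuis and B\"uhlmann \cite{MMB} showed that the Westfall--Young method \cite{WY} asymptotically attains the best common cut-off under block dependence and sparsity. Their benchmark is itself a single-step rule. For independent statistics, Fromont, Lerasle and Reynaud-Bouret \cite{FLR} found minimax separation rates under FWER control, and Abraham, Castillo and Roquain \cite{ACR} found the sharp minimax sum of the false discovery and false negative rates. Optimal procedures against specified alternatives can be computed numerically \cite{Rosset,DubeyHuo}.

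The present work allows every procedure that controls the FWER strongly. We judge a procedure by its \emph{guaranteed power}: the probability of rejecting a given hypothesis whose effect is at least $t$, minimized over the other means. For one-sided hypotheses the correlation matrix is arbitrary. For two-sided point hypotheses we assume a lower bound on its smallest eigenvalue. We prove three results.
\begin{enumerate}
\item Single-step procedures with data-independent random cut-offs form an asymptotically complete class for guaranteed power (Theorem \ref{thm:reduction}). The error tends to zero as $t\to\infty$, uniformly in the dimension $n$ and the correlations. In the two-sided case $t$ must be at least of order $\sqrt{\log n}$.
\item The best such procedure has an explicit form in every dimension, provided $\alpha\le1/6$ and $t$ exceeds the max-T cut-off by at least $1/4$ (Theorem \ref{thm:best}). The last condition says that max-T has power of about $0.6$ or more.
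\item In the same range, these two results give the minimax power up to an error that vanishes as $t\to\infty$ (Theorem \ref{thm:main}).
\end{enumerate}
The power climbs from $\alpha$ to one while $t$ crosses an interval of bounded length. A separation rate, even with its sharp constant, therefore does not determine the power.

Section 2 sets up the framework. Section 3 proves the reduction to single-step procedures and Section 4 finds the best of them. Section 5 derives the minimax power and its consequences. Section 6 discusses the limits of the results.

\section{Preliminaries}

\subsection{Testing Framework}

We observe $X\sim\mathcal N_n(\mu,\Sigma)$, where $\mu\in\R^n$ is unknown and $\Sigma$ is a known correlation matrix. We study two problems together.
\begin{description}
\item[Problem I.] Test $H_{0i}:\mu_i\le0$ against $\mu_i>0$, for $1\le i\le n$. Here $\Sigma$ is arbitrary and may be singular.
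\item[Problem II.] Test $H_{0i}:\mu_i=0$ against $\mu_i\ne0$, for $1\le i\le n$. Here the smallest eigenvalue of $\Sigma$ is at least a fixed $\lambda\in(0,1]$.
\end{description}
An MTP $T$ is a measurable rule that chooses a set $R$ of rejected hypotheses from $X$ and an independent randomization variable $\omega$. It may depend on $\Sigma$. It has \emph{level} $\alpha$ if, for every $\mu\in\R^n$, the probability of rejecting some true null hypothesis is at most $\alpha$.

Put $N=n$ in Problem I. In Problem II put $N=2n$, extend every vector $x\in\R^n$ by $x_{n+i}=-x_i$, and declare that $n+i\in R$ exactly when $i\in R$. Thus each index $j\le N$ names a hypothesis and a direction. The guaranteed power of $T$ and the minimax power are
\[
\beta_j(T,t)=\inf_{\mu:\ \mu_j\ge t}\Prob_\mu(j\in R),
\qquad
\Pi(t)=\sup_{T\text{ of level }\alpha}\ \min_{j\le N}\beta_j(T,t).
\]

We write $\Phi$ and $\phi$ for the standard normal distribution function and density, $\phi_b$ for the $\mathcal N(0,b^2)$ density, and $z_\alpha=\Phi^{-1}(1-\alpha)$. The error term is
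\[
r(t)=\frac{\log t}{t}\ \text{ in Problem I},\qquad r(t)=\frac{(\log t)^2}{t}\ \text{ in Problem II}.
\]
Constants $C$, and constants implied by $O(\cdot)$, depend only on $\alpha$ and, in Problem II, on $\lambda$. They do not depend on $n$, $\Sigma$ or $T$.

\subsection{Single-step Procedures with Random Cut-offs}

Let $Z\sim\mathcal N_n(0,\Sigma)$. For $\tau\in[-\infty,\infty]^N$ and $c\in\R$ put
\[
F(\tau)=\Prob(Z_j\le\tau_j\text{ for all }j\le N),\qquad G(c)=F(c\one).
\]
So $G$ is the distribution function of $\max_iZ_i$ in Problem I and of $\max_i|Z_i|$ in Problem II. It is continuous, log-concave and less than one, and hence strictly increasing where it is positive. Define $c_\alpha$ by $G(c_\alpha)=1-\alpha$.

A \emph{random cut-off of level $\alpha$} is a random vector $\tau\in[-\infty,\infty]^N$, independent of the data, with $\E F(\tau)\ge1-\alpha$. The associated single-step procedure rejects the hypothesis named by $j$ whenever $X_j>\tau_j$. This procedure has level $\alpha$, and its guaranteed power is at least $\E\Phi(t-\tau_j)$.

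\begin{example}
The choice $\tau=c_\alpha\one$ gives the single-step max-T procedure \cite{Dunnett,WY}.
\end{example}

\begin{example}\label{ex:mix}
Fix $c\ge c_\alpha$. Use $\tau=c\one$ with probability $(1-\alpha)/G(c)$, and reject every hypothesis otherwise. This cut-off has level $\alpha$, and $\E\Phi(t-\tau_j)=1-(1-\alpha)\Phi(c-t)/G(c)$.
\end{example}

Optimizing over $c$ in Example \ref{ex:mix} gives $\Pi(t)\ge\Psi(t)$, where
\begin{equation}\label{eq:Psi}
\Psi(t)=1-(1-\alpha)\inf_{c\ge c_\alpha}\frac{\Phi(c-t)}{G(c)}.
\end{equation}

\subsection{Two Known Results}

We can write $Z_j=\langle v_j,g\rangle$, where the $v_j$ are unit vectors and $g$ is a standard normal vector. Then $F(\tau)$ is the Gaussian measure of the convex set $\{x:\langle v_j,x\rangle\le\tau_j\text{ for all }j\}$. Ehrhard's inequality \cite{Ehrhard}, applied to these sets, reads as follows.

\begin{theorem}\label{thm:ehrhard}
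The function $\Phi^{-1}\circ F$ is concave on the convex set $\{\tau\in\R^N:F(\tau)>0\}$.
\end{theorem}

We also need the integrated Bochner identity and the density statement that accompanies it; see \cite{CFM}.

\begin{theorem}\label{thm:bochner}
Let $\nu$ be a probability measure on $\R^d$ with density proportional to $e^{-V}$, where $V$ is smooth and convex. Put $\mathcal Lu=\Delta u-\langle\nabla V,\nabla u\rangle$. For $u\in C_c^\infty(\R^d)$ and locally Lipschitz $y$,
\[
\E_\nu[y\,\mathcal Lu]=-\E_\nu\langle\nabla y,\nabla u\rangle,\qquad
\E_\nu(\mathcal Lu)^2=\E_\nu\big[\|\nabla^2u\|_{HS}^2+\langle\nabla^2V\,\nabla u,\nabla u\rangle\big].
\]
Moreover, $\{\mathcal Lu:u\in C_c^\infty(\R^d)\}$ is dense among the mean zero functions in $L^2(\nu)$.
\end{theorem}

\section{Reduction to Single-step Procedures}

\begin{theorem}\label{thm:reduction}
Let $\alpha\in(0,1)$ and $t\ge3$. In Problem II, suppose also that $t^2\ge\lambda\log n$. For every MTP $T$ of level $\alpha$ there is a random cut-off $\tau$ of level $\alpha$ such that
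\[
\E\Phi(s-\tau_j)\ge\beta_j(T,s)-Cr(t)\qquad\text{for all }j\le N\text{ and all }s\in[t,t^2].
\]
\end{theorem}

One cut-off vector serves all hypotheses and all these effect sizes at once. The theorem thus also covers procedures that favor some hypotheses over others.

The plan resembles the Hunt--Stein argument, although the problem is not translation invariant. We draw the means from a diffuse prior under which the data say almost nothing about the noise. We then read cut-offs from the average behavior of $T$. The difficulty is that a diffuse prior puts only a small fraction of the means near zero, so the level of $T$ seems to constrain only a few hypotheses at a time. That fraction is a negative power of $t$. The first lemma shows that such a loss is harmless, because high exceedances of a normal vector come in exponentially large groups.

\subsection{High Exceedances Come in Groups}

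\begin{lemma}\label{lem:groups}
Let $(W_j)$ be a finite centered normal family with common variance $v\in(0,1]$. Let $x_j\ge x_0>0$ and $\varepsilon>0$, and let $k\ge1$ be an integer. Then
\[
\Prob\Big(\max_j(W_j-x_j)>\varepsilon\ \text{ and }\ \#\{j:|W_j-x_j|\le\varepsilon\}<k\Big)\le ke^{-\varepsilon x_0}.
\]
\end{lemma}

Dividing by the number of exceedances and changing the measure, as we do below, is a familiar device for scan statistics; compare \cite{SY}. Related results on multiple peaks of Gaussian fields appear in \cite{Chatterjee,DEZ}.

\begin{proof}[\textbf{\upshape Proof of Lemma \ref{lem:groups}.}]
Let $E$ be the event in question, and put $n_u(w)=\#\{l:w_l>x_l+u\}$. On $E$ we have $n_\varepsilon(W)\ge1$ and
\[
n_{-\varepsilon}(W)\le n_\varepsilon(W)+k-1\le k\,n_\varepsilon(W).
\]
Define the vector $h^j$ by $h^j_l=\varepsilon\operatorname{Cov}(W_l,W_j)/v$. Then $h^j_j=\varepsilon$ and $|h^j_l|\le\varepsilon$, so that $n_0(W-h^j)\le n_{-\varepsilon}(W)$. Let $g_j(w)=\one\{w_j>x_j\}/n_0(w)$, with $0/0=0$. It follows that
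\[
\one_E=\one_E\sum_j\frac{\one\{W_j>x_j+\varepsilon\}}{n_\varepsilon(W)}\le k\sum_jg_j(W-h^j).
\]
The law of $W-h^j$ has density $\exp\{-\varepsilon w_j/v-\varepsilon^2/(2v)\}$ with respect to the law of $W$. This density is at most $e^{-\varepsilon x_0}$ wherever $g_j>0$. Taking expectations and using $\sum_jg_j\le1$ proves the lemma.
\end{proof}

\subsection{A Prior that Hides the Noise}

In proving Theorem \ref{thm:reduction} we may assume that $t$ exceeds a constant depending on $\alpha$ and $\lambda$. For smaller $t$, take $\tau_j=\infty$ and enlarge $C$. Set
\[
\varepsilon=\frac{16\log t}{t},\qquad K=t^2,\qquad L=t^4,\qquad k=\lceil t^7\rceil,
\qquad\text{so that}\quad ke^{-\varepsilon t/2}\le\frac2t.
\]
Let $\sigma=0$ in Problem I and $\sigma=\varepsilon$ in Problem II. For large $t$ the matrix $\Gamma=\Sigma-\sigma^2I$ is positive semidefinite. Take independent vectors $Z^0,Z'\sim\mathcal N_n(0,\Gamma)$ and $D\sim\mathcal N_n(0,L^2I)$, and put
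\[
Y=Z^0+KZ',\qquad\widetilde X=Y+D,\qquad W=Z^0-\frac{Y}{1+K^2}.
\]
Since $\operatorname{Cov}(W,Y)=0$, the vector $W$ is independent of $(Y,D,\omega)$. It has the law of $\gamma Z^0$, where $\gamma=K/\sqrt{1+K^2}$.

Let $\widetilde R$ be the set that $T$ rejects when it is applied to $\widetilde X$, and let
\[
R^*=\{j\in\widetilde R:\ |Y_j|\le t^3,\ t/2\le\widetilde X_j\le3t^2\}.
\]
For $x\in\R$, let $q_j(x)$ be the probability that $T$ rejects $j$ when it is applied to $\widetilde X$ with $\widetilde X_j$ reset to $x$. For $j=n+i$ this means resetting $\widetilde X_i$ to $-x$.

\begin{lemma}\label{lem:prior}
Under the assumptions of Theorem \ref{thm:reduction},
\begin{align}
\Prob\big(W_j>\widetilde X_j+\varepsilon\text{ for some }j\in R^*\big)&\le\alpha+O(1/t),\label{eq:level}\\
\beta_j(T,s)&\le\int q_j(x)\phi(x-s)\,dx+O(1/t)\quad\text{for all }j,s.\label{eq:power}
\end{align}
\end{lemma}

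\begin{proof}[\textbf{\upshape Proof of Lemma \ref{lem:prior}.}]
We represent the noise as $Z^0+\sigma\zeta$, where $\zeta\sim\mathcal N_n(0,I)$ is independent of everything else.

\medskip
\noindent\emph{The bound \eqref{eq:level} in Problem I.} Use the prior $\mu=KZ'+D$. The observation is then $\widetilde X$, and
\[
\mu_j=\widetilde X_j-W_j-\frac{Y_j}{1+K^2}.
\]
For $j\in R^*$ the last term is at most $1/t<\varepsilon$ in absolute value. The event in \eqref{eq:level} therefore implies a false rejection, and its probability is at most $\alpha$.

\medskip
\noindent\emph{The bound \eqref{eq:level} in Problem II.} The prior must now have atoms at zero. We put it on a lattice fine enough for the noise $\varepsilon\zeta$ to conceal it. This is the smoothing property of discrete Gaussians \cite{MR}, which we verify directly.

Let $\eta=t^{-3}$ and $\Theta_b(\theta)=\eta\sum_{m\in\eta\mathbb Z}\phi_b(m-\theta)$. Poisson summation gives
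\begin{equation}\label{eq:poisson}
|\Theta_b(\theta)-1|\le2\sum_{l\ge1}e^{-2\pi^2l^2b^2/\eta^2}\le e^{-t^4}\qquad\text{for }b\ge1/t,\ \theta\in\R.
\end{equation}
Put $\ell=\sqrt{L^2-\varepsilon^2}$ and $\theta_i=KZ'_i$. Given $Z'$, draw the $\mu_i$ independently, giving mass $\eta\phi_\ell(m-\theta_i)/\Theta_\ell(\theta_i)$ to $m\in\eta\mathbb Z$. The observation is $Y+D'$, where $D'_i=\mu_i-\theta_i+\varepsilon\zeta_i$. With $b=\varepsilon\ell/L\in[\varepsilon/2,\varepsilon]$ we have the identity
\[
\phi_\ell(e)\,\phi_\varepsilon(d-e)=\phi_L(d)\,\phi_b(e-d\ell^2/L^2).
\]
It has two consequences. First, given $(Z^0,Z')$, the $D'_i$ are independent with densities $\phi_L(d)\Theta_b(\theta_i+d\ell^2/L^2)/\Theta_\ell(\theta_i)$. By \eqref{eq:poisson} and $n\le e^{t^2/\lambda}$,
\begin{equation}\label{eq:tv}
d_{TV}\big((Z^0,Z',D'),(Z^0,Z',D)\big)\le3ne^{-t^4}=O(1/t).
\end{equation}
Second, given $(Z^0,Z')$ and $D'=d$, the $\mu_i$ are independent, with mass
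\begin{equation}\label{eq:posterior}
\frac{\eta\,\phi_b(m-m_i)}{\Theta_b(m_i)}\quad\text{at }m\in\eta\mathbb Z,\qquad\text{where }m_i=\theta_i+d_i\ell^2/L^2.
\end{equation}

Now attach to $(Z^0,Z',D)$ a vector $\mu$ drawn from \eqref{eq:posterior} with $d=D$, independently of $\omega$. Since $T$ has level $\alpha$, \eqref{eq:tv} gives
\begin{equation}\label{eq:false}
\Prob(\mu_j=0\text{ for some }j\in\widetilde R)\le\alpha+O(1/t).
\end{equation}
Here $m_j=\widetilde X_j-W_j-Y_j/(1+K^2)-\varepsilon^2D_j/L^2$. Suppose that $j\in R^*$ and $|W_j-\widetilde X_j|\le\varepsilon$. Then $|D_j|\le2t^3$ and $|m_j|\le2\varepsilon$. So the conditional probability that $\mu_j=0$ is at least $\eta\phi(4)/(2\varepsilon)$, which exceeds $t^{-3}$ for large $t$.

Let $E'$ be the event that there are at least $k$ such indices $j$. They name distinct hypotheses, because $\widetilde X_j>0$ on $R^*$. On $E'$, the event in \eqref{eq:false} thus has conditional probability at least $1-(1-t^{-3})^k\ge1-e^{-t^4}$. Hence $\Prob(E')\le\alpha+O(1/t)$. Finally, apply Lemma \ref{lem:groups} conditionally on $(Y,D,\omega)$, with $x_j=\widetilde X_j$ for $j\in R^*$ and $x_0=t/2$. It shows that the left side of \eqref{eq:level} is at most $\Prob(E')+2/t$.

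\medskip
\noindent\emph{The bound \eqref{eq:power}.} In either problem, modify the prior by setting $\mu_j=s$ and leaving the other $n-1$ means as they are. Then $j$ is rejected with probability at least $\beta_j(T,s)$. The other $n-1$ observations are those of $\widetilde X$ in Problem I. In Problem II they may be replaced by those of $\widetilde X$ at a cost $O(1/t)$, by \eqref{eq:tv}. The remaining observation is
\[
s+\frac{Y_j}{1+K^2}+W_j+\sigma\zeta_j.
\]
Given $(Y,D,\omega)$, it is normal with mean $s+Y_j/(1+K^2)$ and variance $1-(1-\sigma^2)/(1+K^2)$. The total variation distance of this law from $\mathcal N(s,1)$ is $O((1+|Y_j|)/K^2)$, which has expectation $O(1/K)$. We may therefore replace this observation by an independent $\mathcal N(s,1)$ variable. The rejection probability then becomes the integral in \eqref{eq:power}.
\end{proof}

\subsection{Construction of the Cut-offs}

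\begin{proof}[\textbf{\upshape Proof of Theorem \ref{thm:reduction}.}]
Let $\mathcal X$ be the set of points $t/2+l\varepsilon$, $l=0,1,\dots$, that do not exceed $2t^2$. Call a pair $a=(j,x)$, with $j\le N$ and $x\in\mathcal X$, a \emph{cell}. With $U$ uniform on $(0,1)$ and independent of everything else, put
\[
p_{(j,x)}=\frac1\varepsilon\int_x^{x+\varepsilon}q_j(u)\,du,\qquad
x_j(U)=\min\{x\in\mathcal X:p_{(j,x)}>U\},
\]
where $\min\emptyset=\infty$. The cut-offs will be a small shift of the $x_j(U)$.

\medskip
\noindent\emph{Step 1: Power.} Let $s\in[t,t^2]$. The intervals $[x,x+\varepsilon)$, $x\in\mathcal X$, carry all but $O(1/t)$ of the mass of $\mathcal N(s,1)$. The oscillations of $\phi(\cdot-s)$ on these intervals sum to at most $2\phi(0)<1$. So \eqref{eq:power} gives
\begin{equation}\label{eq:step1}
\beta_j(T,s)\le\sum_{x\in\mathcal X}p_{(j,x)}\int_x^{x+\varepsilon}\phi(u-s)\,du+O(\varepsilon)\le\E\Phi\big(s-x_j(U)\big)+O(\varepsilon).
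\end{equation}
The second inequality holds because $p_{(j,x)}=\Prob(U<p_{(j,x)})\le\Prob(x_j(U)\le x)$.

\medskip
\noindent\emph{Step 2: A bound for any $k$ cells.} For a cell $a=(j,x)$, define the events
\[
S_a=\{|Y_j|\le t^3,\ x\le\widetilde X_j<x+\varepsilon\},\qquad B_a=S_a\cap\{j\in\widetilde R\}.
\]
We claim that every set $\mathcal K$ of $k$ cells satisfies
\begin{equation}\label{eq:cells}
\min_{a\in\mathcal K}p_a\le\Prob\Big(\bigcup_{a\in\mathcal K}B_a\Big)+\frac4t.
\end{equation}
Let $\delta=\varepsilon/(L\sqrt{2\pi})$, so that $k\delta\ge t^2$. Condition on $Y$, on $\omega$, and on the $n-1$ coordinates of $D$ other than the one named by $j$. If $|Y_j|\le t^3$, the conditional density of $\widetilde X_j$ on $[x,x+\varepsilon)$ lies between $(1-2t^{-2})\delta/\varepsilon$ and $\delta/\varepsilon$. Also $\Prob(|Y_j|>t^3)\le2e^{-t^2/4}\le t^{-2}$. Therefore
\[
\delta(1-3t^{-2})\le\Prob(S_a)\le\delta,\qquad\Prob(B_a)\ge\delta(p_a-3t^{-2}).
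\]
For $a\ne a'$, the events $S_a$ and $S_{a'}$ are disjoint if they concern the same hypothesis, and independent given $Y$ otherwise. In both cases $\Prob(S_a\cap S_{a'})\le\delta^2$. So $Q=(k\delta)^{-1}\sum_{a\in\mathcal K}\one_{S_a}$ has $\E Q\ge1-3t^{-2}$ and $\E Q^2\le1+t^{-2}$, whence $\E(Q-1)^2\le7t^{-2}$. Writing $B=\bigcup_{a\in\mathcal K}B_a$, we obtain
\[
\min_{a\in\mathcal K}p_a-\frac3{t^2}\le\frac1{k\delta}\sum_{a\in\mathcal K}\Prob(B_a)\le\E[Q\one_B]\le\Prob(B)+\frac{\sqrt7}t.
\]
This proves \eqref{eq:cells}.

\medskip
\noindent\emph{Step 3: Level.} For a fixed vector $w$, let $f(w)$ be the probability that $B_{(j,x)}$ occurs for some cell with $w_j\ge x+2\varepsilon$. For such a cell, $B_{(j,x)}$ implies $j\in R^*$ and $w_j>\widetilde X_j+\varepsilon$. Since $W$ is independent of the family of events $B_a$, \eqref{eq:level} gives $\E f(W)\le\alpha+O(1/t)$.

Suppose that $W_j\ge x_j(U)+2\varepsilon$ for at least $k$ indices $j$. Applying \eqref{eq:cells} to $k$ of the corresponding cells $(j,x_j(U))$ shows that $U<f(W)+4/t$. Hence
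\[
\Prob\big(\#\{j:W_j\ge x_j(U)+2\varepsilon\}\ge k\big)\le\E f(W)+4/t\le\alpha+O(1/t).
\]
Apply Lemma \ref{lem:groups}, conditionally on $U$, to those points $x_j(U)+3\varepsilon$ that are finite. We get
\begin{equation}\label{eq:Wlevel}
\Prob\big(W_j>x_j(U)+4\varepsilon\text{ for some }j\big)\le\alpha+O(1/t).
\end{equation}

It remains to pass from $W$ to $Z$. In Problem I take $Z=Z^0$ and $\varepsilon'=0$. In Problem II couple the two vectors by
\[
Z=Z''+\sqrt\lambda\,\zeta,\qquad Z^0=Z''+\sqrt{\lambda-\varepsilon^2}\,\zeta,
\]
with $Z''\sim\mathcal N_n(0,\Sigma-\lambda I)$ independent of $\zeta$, and put $\varepsilon'=2\varepsilon^2t/\lambda$. Then
\[
\Prob(\|Z-Z^0\|_\infty>\varepsilon')\le\Prob(\|\zeta\|_\infty>2t/\sqrt\lambda)\le2ne^{-2t^2/\lambda}\le2e^{-t^2}.
\]
Define $\tau_j=x_j(U)+5\varepsilon+\varepsilon'$. Outside this exceptional event, $Z_j>\tau_j$ implies
\[
\gamma Z^0_j>\gamma\big(x_j(U)+5\varepsilon\big)\ge x_j(U)+4\varepsilon,
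\]
because $1-\gamma\le t^{-4}$ and every finite $x_j(U)$ is at most $2t^2$. As $\gamma Z^0$ has the law of $W$, \eqref{eq:Wlevel} gives $1-\E F(\tau)\le\alpha+C/t$.

Finally, with probability $C/(\alpha t+C)$ replace all the $\tau_j$ by $\infty$. The resulting cut-off has level $\alpha$. This replacement and the shift by $5\varepsilon+\varepsilon'$ lower the expectation in \eqref{eq:step1} by $O(r(t))$.
\end{proof}

\section{The Best Single-step Procedure}

A random cut-off may treat the hypotheses unequally, and it may occasionally abandon some of them. The next theorem shows that neither helps. It involves no approximation. In this section $Z$ may be any centered normal vector in $\R^N$ with unit variances.

\begin{theorem}\label{thm:best}
Let $0<\alpha\le1/6$ and $t\ge c_\alpha+1/4$. Every random cut-off $\tau$ of level $\alpha$ satisfies
\[
\min_{j\le N}\E\Phi(t-\tau_j)\le\Psi(t).
\]
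Equality is attained in Example \ref{ex:mix} for some $c\in[c_\alpha,t)$.
\end{theorem}

Theorem \ref{thm:ehrhard} alone does not suffice for our proof. The bound it gives on the level saved by raising a cut-off is linear in the increase, whereas the power lost stays bounded. We need a bound on the saving that also stays bounded. It comes from the following differential inequality. Its proof uses the Bochner method, whose role in Gaussian Brunn--Minkowski theory is developed in \cite{CFM,KM,Livshyts}. The additional step here is to test against $|\nabla u|$, which works when all cut-offs move in the same direction.

Write $F_j$ and $F_{jl}$ for the partial derivatives of $F$. For $\xi\in\R^N$ put
\[
\dot F=\sum_jF_j\xi_j,\qquad\ddot F=\sum_{j,l}F_{jl}\xi_j\xi_l,\qquad J=\sum_jF_j\xi_j^2.
\]

\begin{lemma}\label{lem:diff}
Suppose that $Z$ has a nonsingular covariance matrix and that all $\xi_j\ge0$. At every point of $\R^N$,
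\begin{equation}\label{eq:diff}
\ddot F+\sqrt2\,J\le\frac{2\dot F^2}{F}.
\end{equation}
Consequently $\ddot F+\frac45J\le0$ at every point where $F\ge5/6$.
\end{lemma}

\begin{proof}[\textbf{\upshape Proof of Lemma \ref{lem:diff}.}]
For $h>0$ let
\[
F^h(\tau)=\E\exp\Big(-\sum_je^{(Z_j-\tau_j)/h}\Big).
\]
This equals $\E F(\tau-h\chi)$, where the $\chi_j$ are independent standard Gumbel variables. The derivatives of $F$ are bounded and continuous, so $F^h$ and its derivatives converge to those of $F$ as $h\to0$.

Fix $\tau$ and $h$. Put $w_j(x)=h^{-1}e^{(\langle v_j,x\rangle-\tau_j)/h}$, and use Theorem \ref{thm:bochner} with
\[
V(x)=\frac{|x|^2}2+h\sum_jw_j(x),\qquad\nabla^2V=I+\frac1h\sum_jw_jv_jv_j^{\top}.
\]
Let $y=\sum_j\xi_jw_j$, $m=\E_\nu y$ and $S=\E_\nu\sum_j\xi_j^2w_j$. Differentiation under the integral gives
\begin{equation}\label{eq:derivs}
\frac{\dot F^h}{F^h}=m,\qquad\frac{J^h}{F^h}=S,\qquad\frac{\ddot F^h}{F^h}=m^2+\operatorname{Var}_\nu y-\frac Sh.
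\end{equation}
For $u\in C_c^\infty$, write $u_j=\langle v_j,\nabla u\rangle$ and $e=\|y-m+\mathcal Lu\|_{L^2(\nu)}$, and put
\[
A_1=\E_\nu\|\nabla^2u\|_{HS}^2,\qquad A_2=\E_\nu|\nabla u|^2,\qquad A_3=\frac1h\E_\nu\sum_jw_j(\xi_j-u_j)^2.
\]
Since $\nabla y=h^{-1}\sum_j\xi_jw_jv_j$, Theorem \ref{thm:bochner} yields
\begin{align}
e^2&=\operatorname{Var}_\nu y-\frac2h\E_\nu\sum_j\xi_jw_ju_j+A_1+A_2+\frac1h\E_\nu\sum_jw_ju_j^2\notag\\
&=\operatorname{Var}_\nu y-\frac Sh+A_1+A_2+A_3.\label{eq:square}
\end{align}
Next, $\xi_j\ge0$ and $u_j\le|\nabla u|$. The Cauchy--Schwarz inequality therefore gives
\[
S=\E_\nu\sum_j\xi_jw_ju_j+\E_\nu\sum_j\xi_jw_j(\xi_j-u_j)\le\E_\nu\big[y|\nabla u|\big]+\sqrt{hSA_3}.
\]
The function $|\nabla u|$ is Lipschitz, and its gradient has length at most $\|\nabla^2u\|_{HS}$ almost everywhere. Integrating by parts,
\[
\E_\nu\big[y|\nabla u|\big]\le(m+e)\sqrt{A_2}-\E_\nu\big[|\nabla u|\,\mathcal Lu\big]\le(m+e)\sqrt{A_2}+\sqrt{A_1A_2}.
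\]
Apply $\sqrt2\,ab\le a^2+b^2/2$ to each of the three products to get
\[
\sqrt2\,S\le(m+e)^2+A_1+A_2+A_3+hS/2.
\]
Combining this with \eqref{eq:square},
\[
\operatorname{Var}_\nu y-S/h+\sqrt2\,S\le e^2+(m+e)^2+hS/2.
\]
By the density statement in Theorem \ref{thm:bochner}, $e$ can be made arbitrarily small. In view of \eqref{eq:derivs}, this gives $\ddot F^h+(\sqrt2-h/2)J^h\le2(\dot F^h)^2/F^h$. Letting $h\to0$ proves \eqref{eq:diff}.

Now let $F=\Phi(z)\ge5/6$. Then $z>0.96$ and $\phi(z)<0.26$, so $z\Phi(z)/\phi(z)>3$. Theorem \ref{thm:ehrhard} gives
\[
\ddot F\le-\frac{z}{\phi(z)}\dot F^2\le-\frac{3\dot F^2}F.
\]
Substituting in \eqref{eq:diff}, we find $\frac53\ddot F+\sqrt2\,J\le0$. The last assertion follows, since $J\ge0$ and $3\sqrt2>4$.
\end{proof}

The next lemma gives a Lagrange multiplier bound that is valid for all cut-offs.

\begin{lemma}\label{lem:tangent}
Suppose that $Z$ has a nonsingular covariance matrix. Let $c\le t$ satisfy $G(c)\ge5/6$ and
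\begin{equation}\label{eq:hazard}
\frac{G'(c)}{G(c)}\le\frac{\phi(c-t)}{\Phi(c-t)}.
\end{equation}
Then, for every $\tau\in[-\infty,\infty]^N$,
\begin{equation}\label{eq:tangent}
F(\tau)-G(c)\le\sum_jF_j(c\one)\,\frac{\Phi(\tau_j-t)-\Phi(c-t)}{\phi(c-t)}.
\end{equation}
\end{lemma}

\begin{proof}[\textbf{\upshape Proof of Lemma \ref{lem:tangent}.}]
By continuity we may take $\tau$ finite. The events $\{Z\le\tau\}$ and $\{Z\le c\one\}$ have intersection $\{Z\le\tau\wedge c\one\}$, and their union lies in $\{Z\le\tau\vee c\one\}$. Hence
\[
F(\tau)-G(c)\le\big[F(\tau\vee c\one)-G(c)\big]+\big[F(\tau\wedge c\one)-G(c)\big].
\]
The right side of \eqref{eq:tangent} splits in the same way, with equality. So it suffices to treat $\tau=c\one\pm d$ with all $d_j\ge0$. Put $b=t-c\ge0$.

\medskip
\noindent\emph{Case 1: $\tau=c\one+d$.} Let $\kappa=4/5$, and join $c\one$ to $\tau$ by the path
\[
\tau_j(s)=c-\kappa^{-1}\log\big(1-s(1-e^{-\kappa d_j})\big),\qquad0\le s\le1.
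\]
Its velocity $\xi_j=\tau_j'$ is nonnegative, and $\tau_j''=\kappa\xi_j^2$. Also $F\ge5/6$ along the path. By Lemma \ref{lem:diff}, the second derivative of $F(\tau(s))$ is $\ddot F+\kappa J\le0$. Comparing with the tangent at $s=0$,
\[
F(\tau)-G(c)\le\sum_jF_j(c\one)\int_0^{d_j}e^{-\kappa u}\,du.
\]
The function $x\mapsto\int_0^x(e^{-u^2/2}-e^{-\kappa u})\,du$ starts at zero, increases on $[0,2\kappa]$, and then decreases to $\sqrt{\pi/2}-5/4>0$. It is thus nonnegative, and
\[
\int_0^{d_j}e^{-\kappa u}\,du\le\int_0^{d_j}e^{bu-u^2/2}\,du=\frac{\Phi(d_j-b)-\Phi(-b)}{\phi(b)}.
\]
This proves \eqref{eq:tangent} in Case 1.

\medskip
\noindent\emph{Case 2: $\tau=c\one-d$.} Put $\pi_j=F_j(c\one)/G'(c)$. These weights are nonnegative and sum to one. Let $\bar d=\sum_j\pi_jd_j$, $z=\Phi^{-1}(G(c))>0$ and $a=G'(c)/\phi(z)$. Theorem \ref{thm:ehrhard} and the convexity of $\Phi$ on $(-\infty,0]$ give
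\[
F(\tau)\le\Phi(z-a\bar d),\qquad\sum_j\pi_j\Phi(-b-d_j)\ge\Phi(-b-\bar d).
\]
So it suffices to show that, for all $x\ge0$,
\[
H(x)=\Phi(z)-\Phi(z-ax)-\frac{G'(c)}{\phi(b)}\big[\Phi(-b)-\Phi(-b-x)\big]\ge0.
\]
We have $H'(x)=G'(c)\big[e^{zax-a^2x^2/2}-e^{-bx-x^2/2}\big]$. For $x>0$ this has the sign of $za+b-(a^2-1)x/2$. Thus $H$ either increases throughout, or first increases and then decreases. Since $H(0)=0$, and $H(\infty)\ge0$ by \eqref{eq:hazard}, we conclude that $H\ge0$.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Theorem \ref{thm:best}.}]
Since $\Phi(-1/4)<0.41<5/12$, the assumptions imply
\begin{equation}\label{eq:open}
\frac{\Phi(c_\alpha-t)}{1-\alpha}<\frac12.
\end{equation}
This is the only property of $t$ that we use. The ratio $\Phi(c-t)/G(c)$ is at least $1/2$ for $c\ge t$. So the infimum in \eqref{eq:Psi} is attained at some $c\in[c_\alpha,t)$, which proves the assertion about equality.

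Suppose first that the covariance matrix is nonsingular. At the minimizer $c$, condition \eqref{eq:hazard} holds, with equality if $c>c_\alpha$. Take expectations in \eqref{eq:tangent}. With $\pi_j=F_j(c\one)/G'(c)$ we obtain
\[
\sum_j\pi_j\,\E\Phi(\tau_j-t)\ge\Phi(c-t)+\frac{\phi(c-t)}{G'(c)}\big(1-\alpha-G(c)\big).
\]
Whether $c=c_\alpha$ or $c>c_\alpha$, the right side equals $(1-\alpha)\Phi(c-t)/G(c)=1-\Psi(t)$. This proves the inequality.

In the singular case, replace $Z$ by $(Z+h\zeta)/\sqrt{1+h^2}$, with $\zeta\sim\mathcal N_N(0,I)$ independent of $Z$, and let $h\to0$. The new $F$ converges pointwise to the old one, and the new $G$ converges uniformly. So $c_\alpha$ and $\Psi(t)$ converge, and \eqref{eq:open} holds for small $h$. Replacing all coordinates of $\tau$ by $\infty$, with a probability that tends to zero, gives a cut-off of level $\alpha$ for the new vector. Apply the nonsingular case and pass to the limit.
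\end{proof}

\section{Power Analysis}

We can now compare all procedures of level $\alpha$.

\begin{theorem}\label{thm:main}
Consider Problem I with any correlation matrix, or Problem II with smallest eigenvalue at least $\lambda$. Let $0<\alpha\le1/6$ and $t\ge\max(3,c_\alpha+1/4)$. Then
\[
0\le\Pi(t)-\left[1-(1-\alpha)\min_{c\ge c_\alpha}\frac{\Phi(c-t)}{G(c)}\right]\le Cr(t).
\]
\end{theorem}

\begin{proof}[\textbf{\upshape Proof of Theorem \ref{thm:main}.}]
The lower bound is Example \ref{ex:mix}. The upper bound follows from Theorem \ref{thm:reduction} with $s=t$ and from Theorem \ref{thm:best}, once we check that $t^2\ge\lambda\log n$ in Problem II.

There, $Z$ is the sum of an $\mathcal N_n(0,\lambda I)$ vector and an independent vector. Shifting a centered normal law cannot increase the probability of a centered cube \cite{Anderson}, so $G(\sqrt\lambda\,x)\le(2\Phi(x)-1)^n$ for $x\ge0$. Enclosing a square in a disc gives $(2\Phi(x)-1)^2\le1-e^{-x^2}$. Hence $G(\sqrt{\lambda\log n})\le(1-1/n)^{n/2}<5/6$, and
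\begin{equation}\label{eq:calpha}
c_\alpha\ge\sqrt{\lambda\log n}.
\end{equation}
Since $t>c_\alpha$, the required condition holds.
\end{proof}

In particular, the error tends to zero uniformly over $t\ge c_\alpha+1/4$ along every sequence of these problems with $c_\alpha\to\infty$. The formula also shows how close max-T is to being optimal.

\begin{corollary}\label{cor:maxT}
Under the assumptions of Theorem \ref{thm:main},
\[
(1-\alpha)\,\Phi(c_\alpha-t)-Cr(t)\le1-\Pi(t)\le\Phi(c_\alpha-t).
\]
Moreover, $\Psi(t)=\Phi(t-c_\alpha)$ if and only if the right derivative of $G$ satisfies
\begin{equation}\label{eq:criterion}
\frac{G'_+(c_\alpha)}{1-\alpha}\le\frac{\phi(c_\alpha-t)}{\Phi(c_\alpha-t)}.
\end{equation}
In that case max-T attains the minimax power up to $Cr(t)$.
\end{corollary}

\begin{proof}[\textbf{\upshape Proof of Corollary \ref{cor:maxT}.}]
The upper bound is given by max-T. The lower bound follows from $\Phi(c-t)/G(c)\ge\Phi(c_\alpha-t)$ for $c\ge c_\alpha$. If the minimum in \eqref{eq:Psi} is attained at $c_\alpha$, differentiating from the right gives \eqref{eq:criterion}. Conversely, $G$ is concave on $[c_\alpha,\infty)$ by Theorem \ref{thm:ehrhard}, and $\Phi(\cdot-t)$ is convex on $[c_\alpha,t]$. Comparing their tangents at $c_\alpha$, \eqref{eq:criterion} implies $G(c)/G(c_\alpha)\le\Phi(c-t)/\Phi(c_\alpha-t)$ on $[c_\alpha,t]$. This interval contains a minimizer.
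\end{proof}

\begin{example}
Let $\Sigma=I$ and $t=c_\alpha+b$, with $b\ge1/4$ fixed. As $n\to\infty$, we have $c_\alpha\to\infty$ and $G(c_\alpha+u)\to1$ for every $u>0$. Hence $1-\Pi(t)\to(1-\alpha)\Phi(-b)$. The factor $1-\alpha$ in Corollary \ref{cor:maxT} is therefore sharp.
\end{example}

The limiting zero results for the Bonferroni and Holm methods in \cite{DeyBhandari,Dey} assume a positive lower bound on the correlations. Even a small such bound removes the factor $1-\alpha$.

\begin{corollary}\label{cor:positive}
Consider Problem I with $0<\alpha\le1/6$. Suppose that all correlations are at least $\rho>0$, where $\phi(z_\alpha)\le0.96\,(1-\alpha)\sqrt\rho$. For $\alpha=0.05$ this holds when $\rho\ge0.013$. Then, for all $t\ge\max(3,c_\alpha+1/4)$,
\[
0\le\Pi(t)-\Phi(t-c_\alpha)\le C\,\frac{\log t}t.
\]
\end{corollary}

\begin{proof}[\textbf{\upshape Proof of Corollary \ref{cor:positive}.}]
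Every point in the convex hull of the $v_j$ has squared length at least $\rho$. If $v$ is the unit vector pointing to the point of this hull nearest the origin, then $\langle v_j,v\rangle\ge\sqrt\rho$ for all $j$. So, for $u>0$, the set $\{x:\max_j\langle v_j,x\rangle\le c_\alpha+u\}$ lies in the translate of $\{x:\max_j\langle v_j,x\rangle\le c_\alpha\}$ by $uv/\sqrt\rho$. The Neyman--Pearson lemma now gives $G(c_\alpha+u)\le\Phi(z_\alpha+u/\sqrt\rho)$, and thus $G'_+(c_\alpha)\le\phi(z_\alpha)/\sqrt\rho$. The right side of \eqref{eq:criterion} increases with $t$ and is at least $\phi(1/4)/\Phi(-1/4)>0.96$. Hence \eqref{eq:criterion} holds.
\end{proof}

\begin{example}
In the equicorrelated setup with $\rho<1$ we have $c_\alpha=\sqrt{2(1-\rho)\log n}+\sqrt\rho\,z_\alpha+o(1)$. Under the conditions of Corollary \ref{cor:positive}, for each $x>\sqrt\rho\,z_\alpha+1/4$,
\[
\lim_{n\to\infty}\Pi\big(\sqrt{2(1-\rho)\log n}+x\big)=\Phi(x-\sqrt\rho\,z_\alpha).
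\]
The procedures of Holm and Hochberg reduce to the Bonferroni test when the other means tend to $-\infty$. Their guaranteed power at the same effect size therefore tends to zero.
\end{example}

Our last result is a counterpart, for all procedures, of the limiting zero power results of \cite{Dey}. Well below the max-T cut-off, no procedure guarantees more than the rule that ignores the data and rejects everything with probability $\alpha$.

\begin{corollary}\label{cor:zero}
Fix $0<\alpha\le1/6$. Consider any sequence of instances of Problem I, or of Problem II with $\lambda$ fixed, and effect sizes $t>0$ with $c_\alpha-t\to\infty$. Then $\Pi(t)\to\alpha$.
\end{corollary}

\begin{proof}[\textbf{\upshape Proof of Corollary \ref{cor:zero}.}]
The rule just described gives $\Pi(t)\ge\alpha$. Since $\Pi$ is nondecreasing, we may replace $t$ by $\max(t,c_\alpha/2)$, so that $t\to\infty$. Theorem \ref{thm:reduction} then applies. In Problem II we use it with $\lambda/4$ in place of $\lambda$, as \eqref{eq:calpha} permits. So it suffices to bound the power of a random cut-off $\tau$ of level $\alpha$.

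Put $x=(t+c_\alpha)/2$. The variance of $\max_jZ_j$ is at most one, by the Gaussian Poincar\'e inequality. Since $c_\alpha-x\to\infty$, Chebyshev's inequality gives $G(x)\to0$. Take $Z$ independent of $\tau$, and let $j^*$ be the first index maximizing $Z_j$. Then
\[
1-\alpha\le\Prob(Z_{j^*}\le\tau_{j^*})\le G(x)+\Prob(\tau_{j^*}>x).
\]
As $j^*$ is independent of $\tau$,
\[
\max_j\E\Phi(\tau_j-t)\ge\E\Phi(\tau_{j^*}-t)\ge\big(1-\alpha-G(x)\big)\Phi(x-t)\longrightarrow1-\alpha.\qedhere
\]
\end{proof}

\section{Concluding Remarks}

We have determined the asymptotic minimax power under strong FWER control, for $\alpha\le1/6$ and $t\ge c_\alpha+1/4$. The result holds for every correlation matrix in the one-sided problem, and under an eigenvalue bound in the two-sided problem. The answer depends on the correlation matrix only through the law of the maximum. The comparison includes step-down, step-up, consonant and residual-based procedures, and it requires no monotonicity. In this range, any worst-case gain over max-T can be obtained asymptotically by spending part of the level on a coin toss. We regard Example \ref{ex:mix} as a benchmark and do not recommend it for practice.

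The criterion is the worst-case power for an individual hypothesis. It differs from the probability of at least one true rejection studied in \cite{Dey}. Our least favorable priors use many nonzero means of both signs. The results therefore do not apply when the means are known to be sparse, or to be nonnegative as in \cite{Dey}. Nor do they exclude large gains by stepwise procedures at particular configurations. The constants in the error terms are large, and the upper bounds on $\Pi$ should be read as asymptotic statements.

Two questions remain. Theorem \ref{thm:reduction} holds at every level and also for $t$ below $c_\alpha+1/4$, but we do not know whether the formula of Theorem \ref{thm:best} extends to that whole range. It would also be of interest to find the minimax power for point hypotheses when the smallest eigenvalue tends to zero.

\end{document}
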